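\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Ex}{\mathbb{E}}

\title{How Much Speedup Do Two-Tiered\\ Reconfigurable Datacenters Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler for a two-tiered reconfigurable datacenter decides online which
optical link carries a packet, and when. Kulkarni, Schmid and Schmidt gave an
$O(1/\varepsilon)$-competitive algorithm for weighted latency with speedup
$2+\varepsilon$. We lower the speedup to $s^*+\varepsilon$, where
$s^*\approx1.6266$ solves $(2-s)\ln\frac{2}{2-s}=s-1$ and
$0<\varepsilon\le1$, and we prove that $s^*$ is optimal. If the algorithm, like
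the offline benchmark, may split packets and share a time step among several
matchings, we obtain the deterministic ratio $O(1/\varepsilon^2)$ on every
hybrid network. With one matching per step, we obtain the randomized ratio
$O(\Delta/\varepsilon^5)$, where $\Delta$ bounds the ratio between the delays
of optical links joining the same two racks. With speedup below $s^*$, no
online algorithm has a constant ratio, even if it is randomized and fractional
and all optical delays are $1$. For algorithms that fix the route of a packet
on arrival, the same impossibility holds at every speedup below $2$.
\end{abstract}

\section{Introduction}

Optical technologies let a datacenter change its topology in response to its
traffic. In architectures such as ProjecToR~\cite{projector}, each rack has
several lasers and photodetectors, so two racks can communicate over many
different links. The links active at one time must form a matching. The
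scheduler therefore has to route packets and resolve conflicts between them,
without knowing future demand.

Kulkarni, Schmid and Schmidt~\cite{KSS} formalized this two-tiered problem,
with total weighted latency as the objective. A constant competitive ratio
requires a speedup over the offline optimum~\cite{DM}. Their main theorem gives
the ratio $2(2/\varepsilon+1)$ with speedup $2+\varepsilon$, and they raise the
question of whether such bicriteria guarantees are optimal. The factor $2$ arises because a
packet can be blocked at either end of its link. To our knowledge, no published
algorithm for their model needs less speedup, and no published lower bound
excludes speedup $1+\varepsilon$.

\subsection{Our Contribution}

The function $\varphi(\zeta)=\zeta+(1-\zeta)\ln(1-\zeta)$ increases from $0$ to
$1$ on $(0,1)$. Define $s^*\approx1.6266$ by
\begin{equation}\label{eq:sstar}
  \varphi(s^*/2)=1/2 .
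\end{equation}
We prove four results against the linear programming benchmark of~\cite{KSS}.
Throughout, $0<\varepsilon\le1$, and randomized algorithms face an oblivious
adversary.
\begin{enumerate}
\item With speedup $s^*+\varepsilon$, a deterministic algorithm is
$O(1/\varepsilon^2)$-competitive for arbitrary weights, delays and fixed links
(Theorem~\ref{thm:frac}). Its schedule is \emph{fractional}: like the
benchmark, it may split packets and share a step among matchings.
\item With the same speedup, a randomized algorithm that uses one matching per
step is $O(\Delta/\varepsilon^5)$-competitive (Theorem~\ref{thm:int}). Here
$\Delta$ is the largest ratio between the delays of two optical links joining
the same source and destination. In particular, $\Delta=1$ if the delay depends
only on the pair of racks.
\item With speedup below $s^*$, no online algorithm has a constant ratio, even
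if it is randomized and fractional, all optical delays are $1$, and there are
no fixed links (Theorem~\ref{thm:lb}).
\item On the same class of networks, no algorithm that fixes routes on arrival
has a constant ratio with speedup below $2$ (Theorem~\ref{thm:imm}).
\end{enumerate}
Thus $s^*$ is the exact threshold for fractional algorithms, and also for
randomized algorithms with one matching per step when $\Delta$ is bounded. The
algorithm of~\cite{KSS} fixes routes on arrival, so its speedup is optimal in
its class, and going below $2$ requires postponing that decision.

\subsection{Overview of the Algorithm and Techniques}

On arrival, a packet receives a price and a tentative link, essentially by the
dispatch rule of~\cite{KSS}. It then waits for a short time, during which it
may use any of its links. We treat this period as an online allocation problem
whose rewards are the prices. If we spend $\sigma$ times the speed of the
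optimum on it, the Balance rule~\cite{KPb,MSVV} removes about a fraction
$\gamma=\sigma(1-e^{-1/\sigma})$ of the total price. Stable matchings send the
remainder, so the factor $2$ is paid only on a fraction $1-\gamma$. The minimum
of $\sigma+2(1-\gamma)$ is $s^*$.

The lower bound shows that both losses can be forced together. We put
time-varying prices on the transmitters and receivers. Each packet sees a few
brief discounts and otherwise faces a high price. The offline schedule knows
which discount will be the last and best, whereas an online algorithm faces a
martingale. The difficulty is to keep the links of all waiting packets
expensive while the total price stays low. We achieve this with the
\emph{blueprints} that Assadi, Jiang and Xiang~\cite{AJX1,AJX2} developed for
streaming lower bounds, giving each level of a blueprint its own time scale.

\subsection{Organization}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:algo}
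and~\ref{sec:analysis} present and analyze the algorithm, and
Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:related}
discusses earlier work, and Section~\ref{sec:conclusion} lists open questions.

\section{Model}\label{sec:model}

We use the network model of~\cite{KSS}. Each transmitter is attached to one
source and each receiver to one destination. We call transmitters and receivers
\emph{ports}. Some transmitter--receiver pairs $e=(t,r)$ are optical edges,
with integer delay $d(e)\ge1$. Let $\hat d(e)\ge d(e)$ be this delay plus the
delays of the two attachments. A source and a destination may also be joined by
a fixed link, which has no capacity constraint.

A packet $p$ has unit size, weight $w_p>0$, an integer arrival time $a_p$, a
source and a destination. Its \emph{menu} $E_p$ is the set of optical edges
between them. The delay of its fixed link is $d_\ell(p)$, with
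$d_\ell(p)=\infty$ if there is none. Every packet has at least one route.

A \emph{fractional schedule} sends a fraction $x_{p,e,\tau}\ge0$ of $p$ on
$e\in E_p$ in step $\tau\ge a_p$, and a fraction $y_p\ge0$ on the fixed link.
These fractions sum to $1$. The cost is
\[
  \sum_{p,e,\tau}c_{p,e,\tau}\,x_{p,e,\tau}+\sum_p w_p\,d_\ell(p)\,y_p ,
\]
where $c_{p,e,\tau}=w_p(\tau-a_p+\hat d(e))$. The \emph{load} of port $v$ in
step $\tau$ is $\sum_p\sum_{e\ni v}d(e)x_{p,e,\tau}$. An online algorithm
learns of $p$ at time $a_p$ and must keep all loads at most $1$. Since the
graph is bipartite, it can realize each step by time sharing among matchings. A
schedule uses \emph{one matching per step} if the edges used in each step form
a matching and each of them carries data of a single packet.

As in~\cite{KSS}, speedup $s\ge1$ is expressed by slowing the benchmark: $\OPT$
is the minimum cost of a fractional schedule with all loads at most $1/s$. This
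is their linear program with $s$ in place of $2+\varepsilon$. We write $\ALG$
for the cost of the algorithm under the same objective, which is at least its
weighted fractional latency. For unit optical delays and zero attachment delays
the two measures coincide. An algorithm is $c$-competitive if
$\Ex[\ALG]\le c\cdot\OPT$ on every input.

\section{Online Scheduling Algorithm}\label{sec:algo}

Let $s=s^*+\varepsilon$. Define $\sigma\approx0.596$ by
$1-e^{-1/\sigma}=s^*/2$, and let $\gamma=\sigma s^*/2\approx0.485$.
Equation~\eqref{eq:sstar} says that $\sigma(s^*-1)=2-s^*$, which is equivalent
to $\sigma+2(1-\gamma)=s^*$. Put
\[
  \lambda=\frac{\sigma}{s},\qquad
  \mu=\frac{2(1-\gamma)+\varepsilon/2}{s},\qquad
  \delta=\frac{\varepsilon}{32}.
\]
Then $\lambda+\mu\le1-\varepsilon/6$, $\mu\ge1/3$ and $1\le s\mu\le2$. A share
$\lambda$ of each port serves packets before their deadlines, and a share $\mu$
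serves them afterwards.

\subsection{Dispatcher}

Packets are handled in order of arrival, with ties broken arbitrarily. Denote
this order by $\prec$. A packet $q$ that does not take its fixed link is
\emph{optical}. It has a \emph{home edge} $e_q$, a \emph{density}
$h_q=w_q/d(e_q)$, and, at each real time $\theta$, an amount of \emph{work}
$\ell_q(\theta)$ defined below. The price of $e\in E_p$ for a new packet $p$ is
\[
  \pi_p(e)=w_p\hat d(e)+d(e)\sum_{v\in e}\sum_{\substack{q\prec p\\ v\in e_q}}
  \min\Big\{\frac{w_p}{d(e)},h_q\Big\}\ell_q(a_p).
\]
Let $\alpha_p=\min\{w_pd_\ell(p),\min_{e\in E_p}\pi_p(e)\}$. If
$\alpha_p=w_pd_\ell(p)$, then $p$ takes its fixed link. Otherwise $e_p$ is an
edge of minimum price, and $p$ gets the \emph{deadline}
$D_p=a_p+\lfloor\delta\alpha_p/w_p\rfloor$.

\subsection{Scheduler Before the Deadline}

For an optical packet $p$, an edge $e\in E_p$ and a step $\tau\ge a_p$, call
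$(p,e,\tau)$ \emph{eligible} if $c_{p,e,\tau}\le\delta\alpha_p$. This implies
$\tau+1\le D_p$. Let
\[
  \psi(f)=\max\{0,1-e^{(f-1)/\sigma}\},\qquad \Psi(f)=\int_0^f\psi .
\]
Let $f_p^{\tau}$ be the fraction of $p$ sent by this part of the algorithm up
to and including step $\tau$. In step $\tau$ we choose $x_{p,e,\tau}\ge0$ on
the eligible triples, with all loads at most $\lambda$, to maximize
\[
  \sum_p\alpha_p\Psi\Big(f_p^{\tau-1}+\sum_e x_{p,e,\tau}\Big).
\]
Since $\Psi$ is constant on $[1,\infty)$, we can take a maximizer with
$f_p^\tau\le1$ for all $p$. Let $f_p$ be the final value of $f_p^\tau$.

\subsection{Scheduler After the Deadline}

A \emph{queue of rate $\nu$} runs in continuous time. It scans the packets that
have work left in it by decreasing density, breaking ties by $\prec$. It
selects a packet unless its home edge shares a port with that of an already
selected packet, which is then said to \emph{block} it. The work of each
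selected packet decreases at rate $\nu$. This is the stable matching rule
of~\cite{KSS}.

We run two queues. At time $D_p$, packet $p$ enters the \emph{real queue}, of
rate $\mu$, with work $(1-f_p)d(e_p)$. Doing $z$ units of this work during
$[\tau,\tau+1)$ sends a fraction $z/d(e_p)$ of $p$ on $e_p$ in step $\tau$.
Also at time $D_p$, packet $p$ enters a \emph{simulated queue}, of rate
$1/\delta$, with work $f_pd(e_p)$. This queue transmits nothing. Its purpose is
to keep prices from dropping abruptly.

Finally, $\ell_p(\theta)$ is $0$ before $a_p$ and $d(e_p)$ on $[a_p,D_p)$.
From $D_p$ on, it is the total work of $p$ left in the two queues. The
algorithm is online, delivers every packet, and has loads at most
$1-\varepsilon/6$.

\section{Competitive Analysis}\label{sec:analysis}

Fix an optimal schedule $(x^*,y^*)$. Let $S_0$ be the sum of $\alpha_p$ over
the packets that take their fixed links, and let
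\[
  S=\sum_{p\text{ optical}}\alpha_p,\qquad
  U=\sum_{p\text{ optical}}(1-f_p)\alpha_p .
\]
We bound $\ALG$ by $S+S_0$, then $S+S_0$ by $U$, and then $U$ by $S$.

\subsection{Cost of the Queues}

The first lemma adapts the charging scheme of~\cite{KSS}.

\begin{lemma}\label{lem:queue}
Consider either queue. Let $\nu$ be its rate, $u_pd(e_p)$ the work with which
$p$ enters it, and $z_p(\theta)$ the work of $p$ in it at time $\theta$. Then
\[
  \int\sum_p h_pz_p(\theta)\,d\theta\le\frac1\nu\sum_p u_p\alpha_p .
\]
\end{lemma}
\begin{proof}
A packet in the queue is either selected or blocked. Packet $p$ is selected for
time $u_pd(e_p)/\nu$, and $h_pz_p\le w_p$. These times contribute at most
$u_pw_p\hat d(e_p)/\nu$.

Now let $q\prec p$ have home edges with a common port. They can be in the queue
together only from time $a_p$ on, when their amounts of work in it are at most
$\ell_q(a_p)$ and $u_pd(e_p)$. Only the one of higher priority can block the
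other, and only while its own work decreases at rate $\nu$. The blocked packet
has density $\min\{h_p,h_q\}$. So blocking within this pair contributes at most
\[
  \frac{u_p}{\nu}\,d(e_p)\min\{h_p,h_q\}\,\ell_q(a_p).
\]
Charge this to $p$. The total charge to $p$ is at most
$u_p\pi_p(e_p)/\nu=u_p\alpha_p/\nu$.
\end{proof}

The integral is thus at most $U/\mu$ for the real queue and at most $\delta S$
for the simulated queue.

\begin{lemma}\label{lem:alg}
$\ALG\le5(S+S_0)$.
\end{lemma}
\begin{proof}
Fixed links cost $S_0$, and transmissions before the deadlines cost at most
$\delta S$. Data of $p$ sent by the real queue at time $\theta$ costs, per
unit, at most
\[
  w_p(\theta-D_p)+w_p(D_p-a_p)+w_p\hat d(e_p).
\]
The first terms add up to the integral of Lemma~\ref{lem:queue}, which is at
most $U/\mu\le3S$. The other two add up to at most $\delta S+S$.
\end{proof}

\subsection{Dual Fitting}

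\begin{lemma}\label{lem:dual}
$\displaystyle S+S_0\le\frac{2U}{s\mu}+4\delta S
+\Big(3+\frac2\delta\Big)\OPT$.
\end{lemma}
\begin{proof}
For a port $v$, let $b_v(\theta)=\sum_{q:v\in e_q}h_q\ell_q(\theta)$ and
$\beta_{v,\tau}=\int_\tau^{\tau+1}b_v$. Each home edge has two ports, and
$\sum_qw_q(D_q-a_q)\le\delta S$. Lemma~\ref{lem:queue} therefore gives
\begin{equation}\label{eq:beta}
  \sum_{v,\tau}\beta_{v,\tau}\le2\,(\delta S+U/\mu+\delta S).
\end{equation}
Fix any packet $p$, an edge $e=(t,r)\in E_p$, a step $\tau\ge a_p$ and
$\theta\in[\tau,\tau+1)$. Put $h=w_p/d(e)$. From time $a_p$ on, the work of
each $q\prec p$ is nonincreasing, and the total work of these packets at a port
drops at rate at most $1+1/\delta$. Hence, for $v\in e$,
\[
  \sum_{\substack{q\prec p\\ v\in e_q}}\min\{h,h_q\}\ell_q(a_p)
  \le b_v(\theta)+h\Big(1+\frac1\delta\Big)(\theta-a_p).
\]
Both $w_p\hat d(e)$ and $w_p(\theta-a_p)$ are at most $c_{p,e,\tau}$. Averaging
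over $\theta$ yields
\[
  \alpha_p\le\pi_p(e)\le d(e)(\beta_{t,\tau}+\beta_{r,\tau})
  +\Big(3+\frac2\delta\Big)c_{p,e,\tau}.
\]
Multiply this by $x^*_{p,e,\tau}$, multiply $\alpha_p\le w_pd_\ell(p)$ by
$y_p^*$, and sum. As the loads of $x^*$ are at most $1/s$, we get
$S+S_0\le\frac1s\sum_{v,\tau}\beta_{v,\tau}+(3+2/\delta)\OPT$. Now
apply~\eqref{eq:beta}.
\end{proof}

\subsection{Price Removed Before the Deadlines}

\begin{lemma}\label{lem:balance}
$U\le(1-\gamma)S+\OPT/\delta$.
\end{lemma}
\begin{proof}
All sums are over optical packets. Let $o_{p,\tau}$ be the fraction of $p$ that
$x^*$ sends in step $\tau$ on eligible triples, and let
$o_p=\sum_\tau o_{p,\tau}$. Every other way of sending $p$, including its fixed
link, costs at least $\delta\alpha_p$ per unit. Thus
\begin{equation}\label{eq:late}
  \sum_p\alpha_p(1-o_p)\le\OPT/\delta .
\end{equation}
The eligible part of $x^*$ in step $\tau$, multiplied by $\sigma$, has loads at
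most $\lambda$. It is therefore feasible for the program solved in that step.
First-order optimality and concavity give
\begin{align*}
  \sigma\sum_p\alpha_p\psi(f_p^\tau)\,o_{p,\tau}
  &\le\sum_p\alpha_p\psi(f_p^\tau)(f_p^\tau-f_p^{\tau-1})\\
  &\le\sum_p\alpha_p\big(\Psi(f_p^\tau)-\Psi(f_p^{\tau-1})\big).
\end{align*}
Sum over $\tau$ and use $\psi(f_p)\le\psi(f_p^\tau)$ to obtain
$\sigma\sum_p\alpha_p\psi(f_p)o_p\le\sum_p\alpha_p\Psi(f_p)$. On $[0,1]$ we
have $\Psi(f)=f+\sigma\psi(f)-\gamma$ and $\sigma\psi(f)\le\gamma$. Hence
\[
  \sum_p\alpha_pf_p
  \ge\sum_p\alpha_p\big(\gamma-\sigma\psi(f_p)(1-o_p)\big)
  \ge\gamma\sum_p\alpha_po_p .
\]
The claim follows from~\eqref{eq:late} and $\gamma\le1$.
\end{proof}

\begin{theorem}\label{thm:frac}
For $0<\varepsilon\le1$, the deterministic fractional algorithm of
Section~\ref{sec:algo} is $O(1/\varepsilon^2)$-competitive with speedup
$s^*+\varepsilon$ on every network.
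\end{theorem}
\begin{proof}
We have $2(1-\gamma)/(s\mu)=1-\varepsilon/(2s\mu)\le1-\varepsilon/4$ and
$4\delta=\varepsilon/8$. Substituting Lemma~\ref{lem:balance} into
Lemma~\ref{lem:dual} gives
\[
  S+S_0\le(1-\varepsilon/8)S+(3+4/\delta)\OPT .
\]
So $S+S_0=O(\OPT/\varepsilon^2)$, and Lemma~\ref{lem:alg} applies.
\end{proof}

\subsection{One Matching per Step}

We now simulate the fractional schedule $x$ and round it online. Fixed links
are used as before. Let
\[
  \eta=1/\lceil24/\varepsilon\rceil,\qquad C=\lceil2\Delta/\eta\rceil,\qquad
  B=8C/\eta^3 .
\]
The loads of $x$ are at most $1-4\eta$. Cut each optical packet $p$ into
$m_p=\max\{1,\lfloor\eta\min_{e\in E_p}d(e)\rfloor\}$ equal \emph{pieces}. On
edge $e$, a piece consists of $\lceil d(e)/m_p\rceil$ \emph{chunks}, each of
which fits in one step. This number is at most $(1+\eta)d(e)/m_p$, because
$m_p=1$ or $d(e)/m_p\ge1/\eta$. It is also at most $C$, because
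$m_p\ge\frac\eta2\min_{e\in E_p}d(e)$.

Each piece independently draws a uniform number in $(0,1]$. Order the pairs
$(e,\tau)$ by time. The piece is \emph{triggered} at the pair where the partial
sums of $x_{p,e,\tau}$ first reach its number, and its chunks are then created
on $e$. It is triggered at $(e,\tau)$ with probability $x_{p,e,\tau}$. So the
expected number of chunks created at a port in a step is at most $1-3\eta$.

Divide time into blocks of $B$ steps. A chunk \emph{overflows} if more than
$(1-\eta)B$ chunks are created at one of its ports in its block. By K\H{o}nig's
edge coloring theorem, the other chunks of the block split into $(1-\eta)B$
matchings. We send these at the start of the next block. In each of the last
$\eta B$ steps of a block, we send a greedy maximal matching of the pending
overflowing chunks from earlier blocks, scanning more recent blocks first.

\begin{lemma}\label{lem:round}
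Given its trigger, a piece is sent completely within $O(B/\eta)$ further steps
in expectation.
\end{lemma}
\begin{proof}
Given the trigger of one piece, the number of chunks created by the other
pieces at a port in a block has mean at most $(1-3\eta)B$ and variance at most
$CB$. Since $C\le\eta B$, Chebyshev's inequality shows that the chunks of the
given piece overflow with probability at most $2CB/(\eta B)^2=\eta/4$.

Condition on a piece being triggered on $e$ in a block that we number $0$. Let
$Y_i$ count the overflowing chunks of block $i$ that share a port with $e$.
Then $\Ex Y_0\le2B+C\le3B$. For $i\ge1$ we have $\Ex Y_i\le2B\cdot\eta/4$, as
the conditioning can only remove a piece from block $i$. Let
\[
  N=\min\{n\ge1:Y_0+\dots+Y_{n-1}\le n\eta B\},
\]
which is bounded because the input is finite. Suppose a chunk of our piece is
pending after block $N$. Then it overflowed, and in each of the $N\eta B$
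greedy steps of blocks $1,\dots,N$ we sent another chunk counted by
$Y_0+\dots+Y_{N-1}$. This sum also counts the pending chunk, which contradicts
the definition of $N$.

The indicators of the events ``this piece is triggered at this pair'' describe
independent balls thrown into bins. They are therefore negatively
associated~\cite{DR}: nondecreasing functions $F,G$ of disjoint sets of them
satisfy $\Ex[FG]\le\Ex F\,\Ex G$. Now $Y_i$ is a nondecreasing function of the
indicators of block $i$, and $\mathbf 1[N>i]$ is a nondecreasing function of
those of blocks $0,\dots,i-1$. By the minimality of $N$,
\[
  (N-1)\eta B\le Y_0+\sum_{i\ge1}Y_i\,\mathbf 1[N>i].
\]
Taking expectations gives $(\Ex N-1)\eta B\le3B+(\Ex N-1)\eta B/2$. Hence
$\Ex N\le1+6/\eta$, and the delay is at most $(N+1)B$.
\end{proof}

\begin{theorem}\label{thm:int}
For $0<\varepsilon\le1$, a randomized algorithm that uses one matching per step
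is $O(\Delta/\varepsilon^5)$-competitive with speedup $s^*+\varepsilon$ against
an oblivious adversary.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:round}, the expected cost exceeds that of $x$ by at most
$O(\Delta/\varepsilon^5)\sum_{p\text{ optical}}w_p$. An optical packet has
$w_pd_\ell(p)>\alpha_p\ge w_p$ and $c_{p,e,\tau}\ge w_p$, so this sum is at
most $\OPT$. Apply Theorem~\ref{thm:frac}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Fix $1\le s<s^*$. Since $\OPT$ is nondecreasing in $s$, we may assume that $s$
is rational. The auxiliary notation of Sections~\ref{sec:algo}
and~\ref{sec:analysis} is no longer in use. We first choose the discounts that
a packet will see, then arrange the port prices, and finally build the input.

\subsection{Discounts}

\begin{lemma}\label{lem:disc}
There are rationals $1>\zeta_1>\dots>\zeta_K>0$ and positive integers
$n_1,\dots,n_K$ with sum $Q$ such that
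\begin{equation}\label{eq:tail}
  \frac{n_k+\dots+n_K}{Q}=\frac{1-\zeta_1}{1-\zeta_k}\qquad(1\le k\le K),
\end{equation}
and $\bar\zeta=\sum_kn_k\zeta_k/Q$ satisfies $1/2<\bar\zeta<\zeta_1/s$.
\end{lemma}
\begin{proof}
By~\eqref{eq:sstar}, a rational $\zeta_1$ slightly above $s^*/2$ satisfies
$1/2<\varphi(\zeta_1)<\zeta_1/s$. Set $\zeta_k=\zeta_1(K+1-k)/K$.
Then~\eqref{eq:tail} defines positive rationals $n_k/Q$. Summation by parts
gives
\[
  \bar\zeta=\zeta_1-\sum_{k=2}^K(\zeta_{k-1}-\zeta_k)
  \frac{1-\zeta_1}{1-\zeta_k},
\]
which tends to $\varphi(\zeta_1)$ as $K\to\infty$.
\end{proof}

\subsection{Blueprints}

For a binary word $x$, let $x_{<i}$ denote its first $i-1$ bits. The next lemma
is due to Assadi, Jiang and Xiang~\cite{AJX2}, as is the idea of proving it by
pairing random walks. We include a proof of the form we need.

\begin{lemma}\label{lem:blue}
For every $\rho_0>1/3$ there are $H$ and a matching $M$ between a left and a
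right copy of $\{0,1\}^H$ with the following properties. The unmatched fraction
$\rho$ of each side is at most $\rho_0$. Each $(x,y)\in M$ has a \emph{level}
$i\in\{1,\dots,H\}$ such that, for every suffix $z$, the left word $x_{<i}z$ or
the right word $y_{<i}z$ is unmatched.
\end{lemma}
\begin{proof}
Consider symmetric random walks on $\{0,\dots,3m\}$, $m\ge2$, absorbed at both
ends. A left walk starts at $m+1$ and is \emph{good} if absorbed at $0$. A
right walk starts at $2m-1$ and is good if absorbed at $3m$. Each is good with
probability $\theta=(2m-1)/(3m)$. Condition both on being good. Let $A$ be the
maximum of the left walk and $A'$ the minimum of the right walk. For
$m\le k\le2m-1$, the gambler's ruin formula gives
\begin{align*}
  \Pr[A>k]&=\frac{m+1}{2m-1}\cdot\frac{3m-k-1}{k+1},\\
  \Pr[A'\le k]&=\frac{m+1}{2m-1}\cdot\frac{k}{3m-k}.
\end{align*}
Their product is at least $(m/(2m-1))^2\ge1/4$, so their sum is at least $1$.
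For every other $k$, one of the two probabilities equals $1$. Thus $A$
stochastically dominates $A'$, and we can couple the conditioned walks so that
$A\ge A'$. Both then visit the state $A$ before absorption, first after $j$ and
$j'$ steps, say.

Fix $\delta>0$. Choose $n$ so that both coupled walks end within $n$ steps with
probability at least $1-\delta$. Choose $b$ with $2^b\ge n/\delta$, and let
$H=b+2^b+n$. A word encodes a walk as follows. Its first $b$ bits give an
offset $o\in\{0,\dots,2^b-1\}$, the next $o$ bits are ignored, and the later
bits give the steps until absorption. A word is good if it encodes a complete
good walk for its side.

Sample the coupled walks and an independent uniform offset $o$, and set
$o'=o+j-j'$. Discard the sample if a walk is longer than $n$ or $o'$ is out of
range. This has probability at most $2\delta$. Otherwise encode the walks as
words $x,y$ with offsets $o,o'$, filling the unused bits uniformly. Give each
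pair $(x,y)$ the weight $\theta2^H$ times its probability.

A good trajectory of length $r$ has conditional probability $2^{-r}/\theta$.
Given both trajectories, each offset on either side has probability at most
$2^{-b}$. There are $H-b-r$ unused bits, so each word has total weight at most
$1$. We have a fractional matching of size at least $\theta(1-2\delta)2^H$. Its
support is bipartite and hence contains a matching $M$ that is at least as
large. For large $m$ and small $\delta$ we get $\rho\le\rho_0$.

Give $(x,y)\in M$ the level $i=b+o+j+1=b+o'+j'+1$. After $i-1$ bits, both walks
have started and are in the same nonabsorbing state. A common suffix moves them
identically, so it cannot make both words good. Only good words are matched.
\end{proof}

Apply the lemma with $\rho_0=\bar\zeta/(2-\bar\zeta)\in(1/3,1)$. For an integer
$N$ chosen below, consider words of length $L=NH$, made of $N$ blocks of length
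$H$. The \emph{rank} of a left or right word is the index of its first block
that $M$ matches on that side, or $N+1$ if there is none. The fraction of words
of rank $h$ is
\[
  q_h=(1-\rho)\rho^{h-1}\quad(h\le N),\qquad q_{N+1}=\rho^N .
\]
Fix a bijection between the unmatched left and right words of length $H$. For
$h\le N$, match the left and right words of rank $h$ by using this bijection on
the blocks before $h$, the matching $M$ on block $h$, and equality on later
blocks. If the pair in block $h$ has level $i'$, put the long pair into
$M_{(h-1)H+i'}$. Write $h(i)=\lceil i/H\rceil$. The sets $M_1,\dots,M_L$ are
vertex-disjoint matchings, and $\sum_{i:h(i)=h}|M_i|=q_h2^L$.
Lemma~\ref{lem:blue} implies:
\begin{itemize}
\item[$(*)$] If $(x,y)\in M_i$, then for all suffixes $z,z'$ the left word
$x_{<i}z$ and the right word $y_{<i}z'$ have rank at least $h(i)$. If $z=z'$,
at least one of them has rank greater than $h(i)$.
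\end{itemize}

\subsection{Price Ladders}

A \emph{ladder} is a sequence $0<l_1<\dots<l_{N+1}$. It assigns the price $l_h$
to rank $h$. An \emph{$h$-team of value $P$} consists of $Q$ ladders with
$l_h+l_{h+1}=P$, of which exactly $n_k$ satisfy $2l_h=\zeta_kP$ for each $k$.
These $n_k$ ladders form \emph{class $k$} of the team.

\begin{lemma}\label{lem:ladder}
For every $\delta>0$ there are $N$, a finite nonempty multiset $\mathcal L$ of
ladders, and for each $h\le N$ a family of disjoint $h$-teams in $\mathcal L$,
such that $\Cost\le(1+\delta)\bar\zeta\,\Val$, where
\[
  \Cost=2\sum_{l\in\mathcal L}\sum_{h=1}^{N+1}q_hl_h,\qquad
  \Val=\sum_{h=1}^Nq_h\sum_{h\text{-teams}}QP .
\]
\end{lemma}
\begin{proof}
Let $g_k=2/\zeta_k-1>1$ and $\nu_k=n_k\zeta_k/(Q\bar\zeta)$. The $\nu_k$ sum to
$1$, and $g=\sum_k\nu_kg_k=(2-\bar\zeta)/\bar\zeta$ satisfies $\rho g\le1$. Let
$F$ be a finite set of positive rationals. For each $l_1\in F$ and each
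sequence $k_1,\dots,k_N$, include the ladder given by $l_{h+1}=g_{k_h}l_h$ with
multiplicity $Z\nu_{k_1}\cdots\nu_{k_N}/l_1$. Here $Z$ is a positive integer
that makes all counts in this proof integral. Then
\[
  \Cost=2Z|F|\sum_{h=1}^{N+1}q_hg^{h-1}.
\]
For such a ladder $l_h+l_{h+1}=2l_h/\zeta_{k_h}=a\,l_1$, where
$a=2g_{k_1}\cdots g_{k_{h-1}}/\zeta_{k_h}$. Let $\mathcal A$ be the finite set
of all these multipliers, and let
$F^\circ=\{P\in F:P/a\in F\text{ for all }a\in\mathcal A\}$. For
$P\in F^\circ$, the number of ladders with $k_h=k$ and $l_h+l_{h+1}=P$ is
\[
  \frac{Z}{P}\cdot\frac{2\nu_k}{\zeta_k}\,g^{h-1}
  =n_k\cdot\frac{2Zg^{h-1}}{Q\bar\zeta P}.
\]
Taken over all $k$, they form $2Zg^{h-1}/(Q\bar\zeta P)$ teams of value $P$.
Therefore
\[
  \Val=\frac{2Z|F^\circ|}{\bar\zeta}\sum_{h=1}^Nq_hg^{h-1}.
\]
Since $\rho g\le1$, we have $q_{N+1}g^N\le q_hg^{h-1}/(1-\rho)$ for each
$h\le N$. It follows that
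\[
  \frac{\Cost}{\Val}\le\bar\zeta\,\frac{|F|}{|F^\circ|}
  \Big(1+\frac1{(1-\rho)N}\Big).
\]
First take $N$ large. Then consider the primes occurring in the numerators and
denominators of $\mathcal A$, and let $F$ consist of their products with all
exponents in $\{0,\dots,m\}$. Division by an element of $\mathcal A$ shifts the
exponents by bounded amounts, so $|F^\circ|/|F|\to1$ as $m\to\infty$.
\end{proof}

Fix such a system, with $\delta$ small enough that
\begin{equation}\label{eq:gap}
  (1+\delta)\,s\,\bar\zeta<\zeta_1 .
\end{equation}

\subsection{The Random Input}

All optical delays are $1$, all attachment delays are $0$, and there are no
fixed links. We first describe packets with arbitrary menus, and realize these
menus by sources and destinations at the end. The only remaining parameter is a
large integer $\Lambda>K$.

\emph{Phases and groups.} Let $T_L$ be a positive integer with $T_L/s$
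integral, and let $T_{i-1}=\Lambda^2T_i$. The first $T_0$ steps form the phase
of level $0$. Each phase of level $i-1$ is the \emph{parent} of $\Lambda^2$
consecutive phases of level $i$ and length $T_i$, numbered from $1$.

For every $i\in\{1,\dots,L\}$, every phase of level $i-1$, every $h(i)$-team
and every $n\le\Lambda^2-\Lambda$, a \emph{batch} of $Q$ \emph{groups} of
packets arrives at the start of phase $n$ of this parent. The groups have the
\emph{keys} $(i,n,1),\dots,(i,n,Q)$, which we say have level $i$. Each group
has a hidden \emph{type} $\kappa\in\{1,\dots,K\}$. The types in a batch are
uniformly random subject to exactly $n_k$ groups having type $k$, and different
batches are independent.

For each $k\le\kappa$, the key of a group is \emph{open} on the class-$k$
ladders of its team during phase $n+k$ of its parent. Keys are closed
otherwise. A ladder lies in at most one $h(i)$-team, so on a given ladder and
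at a given time a key refers to at most one group.

\emph{Ports and prices.} Let $\Xi$ be the set of tuples $\xi$ consisting of a
word $\xi_0\in\{0,1\}^L$ and a word $\xi_j\in\{0,1\}^L$ for each key $j$. If
$j$ has level $i$, we require the first $i-1$ bits of $\xi_j$ to be zero. Each
ladder has its own transmitter and receiver for each $\xi\in\Xi$. The current
\emph{label} of such a port is
\[
  \xi_0\oplus\bigoplus_{j\text{ open on the ladder}}\xi_j .
\]
Labels of transmitters are left words, and labels of receivers are right words.
The \emph{price} of a port is $l_h$, where $l$ is its ladder and $h$ is the
rank of its label. The price of an edge is the sum of the prices of its ports.

On each ladder and side, every word labels exactly $|\Xi|/2^L$ ports. Hence the
total price of all ports is $|\Xi|\,\Cost$ in every step. The first $i-1$ bits
of a label depend only on keys of level less than $i$, so they are constant
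during each phase of level $i-1$.

\emph{Packets and menus.} Consider a group with key $j$ of level $i$, whose
team has value $P$. It consists of $(T_i/s)|M_i||\Xi|/2^L$ packets, each with
\emph{value} $P$ and weight $P/T_i$. They share the following menu. Take any
ladder of the team, any $(x,y)\in M_i$, and any transmitter $\xi$ of that
ladder whose label begins with $x_{<i}$. Join it to the receiver $\xi'$ of the
same ladder obtained from $\xi$ by adding $x\oplus y$, modulo $2$, to $\xi_0$
in the positions before $i$ and to $\xi_j$ in the other positions.

\begin{lemma}\label{lem:menu}
Throughout the parent phase, the following hold on each class-$k$ ladder of the
team.
\begin{enumerate}
\item Every menu edge has price at least $\zeta_kP$.
\item If $j$ is closed, every menu edge has price at least $P$.
\item If $j$ is open, the menu contains a perfect matching of the ports whose
labels are covered by $M_i$.
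\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=h(i)$. The labels of $\xi$ and $\xi'$ begin with $x_{<i}$ and $y_{<i}$.
By $(*)$, the edge has price at least $2l_h=\zeta_kP$. If $j$ is closed, the
two labels have the same suffix, and $(*)$ gives price at least
$l_h+l_{h+1}=P$. If $j$ is open, the labels differ by exactly $x\oplus y$. Then
$\xi\mapsto\xi'$ is a bijection from the transmitters labeled $x$ to the
receivers labeled $y$.
\end{proof}

The total value of all packets is not random. It equals
\begin{align}
  V&=\sum_{i=1}^L\sum_{h(i)\text{-teams}}
  \frac{T_0}{T_{i-1}}(\Lambda^2-\Lambda)\,QP\,
  \frac{T_i|M_i||\Xi|}{s\,2^L}\notag\\
  &=(1-1/\Lambda)\,T_0|\Xi|\,\Val/s .\label{eq:V}
\end{align}

\begin{lemma}\label{lem:opt}
$\OPT\le(K+1)V$ for every outcome of the types.
\end{lemma}
\begin{proof}
In each batch, assign the $n_k$ groups of type $k$ bijectively to the $n_k$
ladders of class $k$. Serve such a group on its ladder during phase $n+k$, when
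its key is open. In each step, send an amount $1/s$ on each edge of the
matching from Lemma~\ref{lem:menu}. This matching has $|M_i||\Xi|/2^L$ edges,
so the phase suffices for the whole group.

At any time, a ladder serves at most one group of each level. Groups of
different levels use different ports, since the $M_i$ are vertex-disjoint. All
loads are thus at most $1/s$. A packet of weight $P/T_i$ has latency at most
$(K+1)T_i$.
\end{proof}

\emph{Sources and destinations.} List the finitely many menus that can occur as
$\mathcal M_0,\dots,\mathcal M_{J-1}$. Create $J$ sources, each with a copy of
every transmitter, and $J$ destinations, each with a copy of every receiver.
Between source $u$ and destination $u+c\bmod J$, install exactly the edges of
$\mathcal M_c$. Replace each packet with menu $\mathcal M_c$ by $J$ packets,
one from each source $u$ to destination $u+c\bmod J$.

This network does not depend on the random types. Copies of ports inherit their
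prices, so the price bounds of Lemma~\ref{lem:menu} remain true. Copying the
schedule of Lemma~\ref{lem:opt} gives each copy of a port the load of the
original. The total value, the total price and the bound on $\OPT$ are all
multiplied by $J$. We divide all costs and payments by $J$ from now on.

\subsection{Cost of an Online Algorithm}

Fix any randomized fractional online algorithm. For the analysis, let it
\emph{pay} the current price of an edge for each unit sent on that edge during
the first $T_0$ steps. Let $X_p$ be the fraction of $p$ that it sends before
the parent phase of $p$ ends.

\begin{lemma}\label{lem:pay}
The expected payment for a packet $p$ of value $P$ is at least
$P\,(\Ex X_p-(1-\zeta_1))$.
\end{lemma}
\begin{proof}
Let $p$ arrive in phase $n$ of its parent, in a group of type $\kappa$. Let
$x_k$ be the fraction of $p$ sent on class-$k$ ladders during phase $n+k$, and
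put $R_k=(1-\zeta_k)\mathbf 1[\kappa\ge k]$. By Lemma~\ref{lem:menu}, the
payment is at least $P(X_p-\sum_kx_kR_k)$.

Let $\mathcal F_k$ be generated by the coins of the algorithm and by which keys
are open on which ladders up to the end of phase $n+k$. This determines the
input up to that time, so $x_k$ and $R_k$ are $\mathcal F_k$-measurable. About
the batch of $p$, it reveals only which groups have type at least $k'$, for
each $k'\le k$. By symmetry and~\eqref{eq:tail},
\[
  \Pr[\kappa\ge k+1\mid\mathcal F_k]
  =\mathbf 1[\kappa\ge k]\,\frac{1-\zeta_k}{1-\zeta_{k+1}}\qquad(k<K).
\]
So $(R_k)$ is a nonnegative martingale. Since $\sum_kx_k\le1$,
\[
  \Ex\sum_kx_kR_k=\Ex\Big[R_K\sum_kx_k\Big]\le\Ex R_K=1-\zeta_1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lb}
For every $1\le s<s^*$ and every $c$, there is a network with unit optical
delays and no fixed links on which no randomized fractional online algorithm is
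$c$-competitive with speedup $s$.
\end{theorem}
\begin{proof}
A packet of level $i$ and value $P_p$ arrives at least $\Lambda T_i$ steps
before its parent phase ends. Hence $\ALG\ge\Lambda\sum_pP_p(1-X_p)$. By
Lemma~\ref{lem:pay}, the expected total payment is at least
$\zeta_1V-\Ex[\ALG]/\Lambda$. On the other hand, loads are at most $1$, so the
total payment is at most $T_0|\Xi|\,\Cost$. With Lemma~\ref{lem:ladder}
and~\eqref{eq:V}, this gives
\begin{equation}\label{eq:final}
  \Ex[\ALG]\ge\Lambda V
  \Big(\zeta_1-\frac{(1+\delta)s\bar\zeta}{1-1/\Lambda}\Big).
\end{equation}
By~\eqref{eq:gap}, the bracket has a positive limit as $\Lambda\to\infty$.
Since $\OPT\le(K+1)V$ and $K$ does not depend on $\Lambda$, some outcome of the
types has ratio greater than $c$ once $\Lambda$ is large.
\end{proof}

An algorithm \emph{fixes routes on arrival} if it decides in step $a_p$ which
fraction of $p$ each edge will eventually carry.

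\begin{theorem}\label{thm:imm}
For algorithms that fix routes on arrival, the conclusion of
Theorem~\ref{thm:lb} holds for every $1\le s<2$.
\end{theorem}
\begin{proof}
In place of Lemma~\ref{lem:disc}, take $K=Q=n_1=1$ and a rational
$\zeta_1=\bar\zeta\in(1/2,1/s)$. In place of~\eqref{eq:gap}, require
$(1+\delta)s\bar\zeta<1$. Each batch now has one group. Give it $\Lambda$ keys
$(i,n,1),\dots,(i,n,\Lambda)$, and let its menu be the union of the menus
defined by these keys. Open one of them, chosen uniformly and independently,
during phase $n+1$. Equation~\eqref{eq:V} and Lemma~\ref{lem:opt} are
unchanged.

Attribute each edge of the union to the first key whose menu contains it. The
route of a packet is fixed in phase $n$, so it is independent of the key that
will open. In expectation, a fraction $1/\Lambda$ of the packet is assigned to
edges attributed to that key. By Lemma~\ref{lem:menu}, all its other edges have
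price at least $P$ throughout the parent phase. Its expected payment is thus at
least $P(\Ex X_p-1/\Lambda)$. So~\eqref{eq:final} holds with its first term
$\zeta_1$ replaced by $1-1/\Lambda$, and the bracket again has a positive
limit.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Kulkarni, Schmid and Schmidt~\cite{KSS}, from which
we take the model, the benchmark, the dispatch prices and the stable matching
rule. Their dual fitting builds on that of Anand, Garg and Kumar~\cite{AGK} for
unrelated machines. Their algorithm is deterministic, uses one matching per
step, and has a ratio independent of $\Delta$. Neither of our algorithms has
all three properties.

For a single tier, Dinitz and Moseley~\cite{DM} obtained a constant ratio with
speedup $2+\varepsilon$ and showed that some speedup is necessary. Jahanjou,
Rajaraman and Stalfa~\cite{JRS} studied response times on a switch with
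augmented port capacities. Chen, Im and Petety~\cite{CIP} reached speedup
$1+\varepsilon$ for scheduling problems that satisfy a substitutes condition.
J\"ager, Lindermayr and Zondervan~\cite{JLZ} recently obtained speedup
$2+\varepsilon$ for graph scheduling without clairvoyance, and report this as
the best known clairvoyant speedup as well. They also prove that speedup
$\Omega(\sqrt{\log D})$ is necessary for general packing constraints with $D$
resources. That bound does not cover links that occupy only two ports.

Our rule before the deadline is a version of Balance for online matching and
AdWords~\cite{KPb,MSVV}; see~\cite{NU} for its formulation as a sequence of
concave programs. Batching followed by edge coloring, which we use for
rounding, is a standard technique for switches~\cite{NMC}.

Blueprints were introduced and optimized by Assadi, Jiang and
Xiang~\cite{AJX1,AJX2} to show that greedy is optimal for single-pass
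semi-streaming matching. Tang and Zhang~\cite{TZ} used them for a tight lower
bound on online vertex cover under edge arrivals. Our use of one coordinate per
key follows the spirit of product constructions in streaming lower
bounds~\cite{GKK,AJX1}, and our discounts resemble the hard inputs for one-way
trading~\cite{EFKT}. We add the embedding into nested time scales and the price
ladders, which together make the lower bound meet the upper bound.

\section{Conclusion}\label{sec:conclusion}

For weighted latency in two-tiered networks, the speedup threshold is
$s^*\approx1.6266$ for fractional algorithms, and for randomized algorithms
with one matching per step when $\Delta$ is bounded. We do not know whether
randomization or the dependence on $\Delta$ can be removed from
Theorem~\ref{thm:int}, or what happens at speedup exactly $s^*$. Our lower
bounds use large menus and widely varying weights, so they do not address
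single-tier networks or unweighted packets.

\end{document}
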